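# Sampling Limits of Invariant Controllers for Frequency Regulation under Variable Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** As converter-based resources connect and disconnect, the inertia of a power network changes in ways its controllers do not observe. For the linear swing model with an input at every node, Srivastava, Hidalgo-Gonzalez and Cortés showed that one continuous-time gain stabilizes any finite family of inertia modes under arbitrary switching. The gain can be local and admit a common quadratic Lyapunov function. We ask which of these guarantees survive, on a connected network with positive damping, when the input is held over sampling periods of length $h$. If a node-by-node ratio $\rho$, independent of the largest inertia, is below $1/2$, then every bounded range of inertia has an explicit distributed stabilizing gain. If $\rho>6.05$, some finite family of modes cannot be steered to the origin by any deterministic controller ignorant of the current mode, even a nonlinear, centralized one with memory. When inertia is proportional to damping and switches at sampling instants, we find the exact critical period. Quadratic certificates and local gains are more fragile. On a fixed network whose inertia ranges over a factor $\kappa$, and for small $h$, they exist only up to periods of order $\kappa^{-1/6}$ and $\kappa^{-1/2}$, respectively. Both orders are attained.

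## I. Introduction

A frequency controller that never needs to know the inertia is attractive in a grid with many renewable sources. The work [1] proves that, in continuous time, such an invariant controller always exists. Its proof uses gains that are large enough for the heaviest mode. A digital controller, however, holds its output between samples, and a gain suited to the heaviest mode may overshoot in the lightest one. The training data of [1] are themselves generated with a zero-order hold. This paper asks how fast an invariant controller must sample for stabilization to remain always possible.

*Literature Review:* Variable inertia is modeled as a switched system in [2], and sparse controllers for that model are learned in [3], without a guarantee of feasibility. The closest work to ours is [1]. It proves the existence of a gain stabilizing each mode (Proposition III.1), of a gain with a common quadratic Lyapunov function (Theorem III.2), and of a local gain with such a function (Corollary III.3). Later work certifies stability by limiting the growth rate of the inertia [4], or learns neural controllers under Lyapunov constraints [5].

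Standard sampled-data analysis [6] shows that a quadratically stabilizing gain tolerates sufficiently fast sampling. The resulting period depends on the gain and on the whole family of modes, and it does not bound what other controllers can achieve. Limits valid for all controllers are known for scalar plants with unknown drift [7] or clock offsets [8]. For general switched systems, stabilizability and the conservatism of quadratic functions are studied in [9], and the role of memory in [10]. We know of no earlier necessary bound on the sampling period under variable inertia.

Several of our tools are borrowed. Cancelling the network terms with the gain is the idea behind [1, Proposition III.1]. Compensating a hold by a half-sample prediction is familiar in haptics [11]. Polyhedral Lyapunov functions are classical [9], and infinite inertia at a node serves as an idealization in the instability analysis of [4].

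*Statement of Contributions:* The three guarantees of [1] separate under sampling. The table summarizes our results for the model of Section II, with $\rho$ defined in (4). In the last two rows, $h$ is small and $c_1,c_2$ depend on the network.

| Requirement | Achievable | Not achievable |
|---|---|---|
| Each of finitely many modes stable | every $h$ | |
| Switched system stable, for every bounded inertia range | $\rho<1/2$, by a distributed gain | $\rho>6.05$, by any causal controller |
| The same, with inertia proportional to damping | $h<h^*$, by a distributed gain | $h>h^*$, by any causal controller |
| Common quadratic Lyapunov function, inertia ratio $\kappa$ | $\kappa h^6\le c_1$ | $\kappa h^6\ge c_2$ |
| Local stabilizing gain, inertia ratio $\kappa$ | $\kappa h^2\le c_1$ | $\kappa h^2\ge c_2$ |

The second row determines the sampling limit of every network up to an absolute factor, and the third is exact. By the fourth, the sampled version of the learning problem of [1] can be infeasible although a distributed stabilizing gain exists. We give a convex replacement that is feasible whenever $\rho<1/2$.

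## II. Problem Formulation

Consider a connected network with $n\ge2$ nodes, susceptances $b_{ij}>0$ on its lines, and weighted Laplacian $L$. Let $\ell_i=L_{ii}$. The angle deviations $\theta$ and frequency deviations $\omega=\dot\theta$ obey

$$M\ddot\theta+D\dot\theta+L\theta=u, \tag{1}$$

where $D=\operatorname{diag}(d_i)\succ0$ is fixed and $M=\operatorname{diag}(m_i)$ is the current mode. Every mode satisfies $M\succeq\underline M=\operatorname{diag}(\underline m_i)\succ0$. For $\kappa\ge1$, let $\mathcal M_\kappa$ be the set of diagonal $M$ with $\underline M\preceq M\preceq\kappa\underline M$.

As in [1, Section IV], the input and the mode are constant on each interval $[kh,(k+1)h)$. With $x=(\theta;\omega)$, exact discretization gives

$$x_{k+1}=A_{M_k}x_k+B_{M_k}u_k. \tag{2}$$

We write $x$ and $x^+$ for consecutive samples.

A gain $u=K_1\theta+K_2\omega=Kx$ *stabilizes* a family of modes if (2) is exponentially stable, uniformly over all sequences in the family. The gain is *local* if $K_1,K_2$ are diagonal, and *distributed* if their off-diagonal entries are supported on the lines. The sampled version of the learning problem of [1] fits $K$ to optimal state-input data by least squares, subject to

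$$P\succ0,\qquad (A_M+B_MK)^\top P(A_M+B_MK)\prec P\quad\text{for all modes }M. \tag{3}$$

A *causal controller* is any deterministic rule that selects $u_k$ from $x_0,\dots,x_k$ and $M_0,\dots,M_{k-1}$. It may depend on the family, but not on $M_k$. A family is *unstabilizable* if, from some initial state and for every causal controller, some mode sequence keeps the state bounded away from the origin.

We measure the sampling period by the dimensionless ratio

$$\rho=\max_i\frac{h^2\ell_i}{\underline m_i+hd_i/2}. \tag{4}$$

## III. Sampled-Data Controller Design

Section III-A describes one sampling period and identifies the effect that limits stabilization. Section III-B treats the individual modes. Sections III-C and III-D treat the switched system, and Section III-E turns to quadratic certificates and local gains.

### A. Dynamics over One Sampling Period

Let $S(t)$ solve $\ddot S=M^{-1}(I-D\dot S-LS)$ with $S(0)=\dot S(0)=0$. Without an argument, $S$ and $\dot S$ are evaluated at $h$. Define the net input

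$$f=u-L\big(\theta+\tfrac h2\omega\big)-D\omega .$$

Over one period, $y(t)=\theta(t)-\theta-t\omega$ starts from rest and satisfies $M\ddot y+D\dot y+Ly=f+(h/2-t)L\omega$. Hence

$$\theta^+=\theta+h\omega+Sf-E_1L\omega,\qquad \omega^+=\omega+\dot Sf-E_2L\omega, \tag{5}$$

where $E_1=\int_0^hS(t)\,dt-\frac h2S$ and $E_2=S-\frac h2\dot S$. These matrices are continuous in $M^{-1}$, also where some $1/m_i$ vanish. We refer to that case as infinite inertia.

For a single oscillator $m\ddot\theta+d\dot\theta+\lambda\theta=u$ with step response $s(t)$, equation (5) reads

$$\theta^+=\theta+\tau\omega+sf,\qquad \omega^+=\psi\omega+gf, \tag{6}$$

with $s=s(h)$, $g=\dot s(h)$, $\tau=mg+(d+\lambda h/2)s$ and $\psi=1-\lambda(s-hg/2)$. Put $p=hd/(2m)$ and $\phi^2=h^2\lambda/m-p^2$, where $\phi$ may be imaginary. Solving the oscillator gives

$$g=\frac hm e^{-p}\frac{\sin\phi}{\phi},\qquad 
\psi=e^{-p}\Big[\cos\phi+\Big(p+\frac{p^2+\phi^2}{2}\Big)\frac{\sin\phi}{\phi}\Big]. \tag{7}$$

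The choice $f=0$ lets a very heavy machine keep its speed. We call $m$ *reversing* if $\psi<0<g$, since the same input then reverses the motion. Define

$$H(\underline m,d,\lambda)=\inf\{h>0:\ \psi\le0\text{ for some }m\ge\underline m\}.$$

The function $\cot\phi/\phi=\phi^{-2}-\sum_{k\ge1}2/(k^2\pi^2-\phi^2)$ is strictly decreasing on $(0,\pi)$. Let $\phi_0\approx2.4587$ be the point where it equals $-1/2$, so that $\phi_0^2\approx6.045$.

**Lemma III.1** *(Onset of frequency reversal):* Let $\underline m,d,\lambda>0$ and $H=H(\underline m,d,\lambda)$.

(i) If $h<H$, then $g,s,\tau>0$ and $0<\psi\le1$ for all $m\ge\underline m$. The same holds with $\lambda$ replaced by any $\lambda'\in[0,\lambda]$.

(ii) If $h>H$, some $m\ge\underline m$ is reversing.

(iii) $H$ is finite, and $\phi_0^2\,\underline m\le H^2\lambda\le\phi_0^2(\underline m+Hd/2)$.

*Proof:* For $0<\phi<\pi$, we have $g>0$, and $\psi$ has the sign of

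$$\Psi=\frac{\cot\phi}{\phi}+\frac12+\frac{p+p^2/2}{\phi^2}.$$

We use three facts.

- (a) If $\phi$ is imaginary or $0\le\phi\le\phi_0$, then $\psi>0$.
- (b) While $0<\phi<\pi$, the quantity $\Psi$ is strictly decreasing in $\lambda$ and in $h$. Indeed, $\lambda$ affects only $\phi$, and both $p$ and $\phi$ are proportional to $h$.
- (c) If $\phi\ge\pi$ for some $m$, then a larger $m$ is reversing. Indeed, $\phi^2\to0$ as $m\to\infty$. Take the largest $m$ with $\phi=\pi$, where $\psi=-e^{-p}$, and increase it slightly.

For (i), fact (c) gives $\phi^2<\pi^2$ at $\lambda$, and hence at $\lambda'$. We have $\psi>0$ at $\lambda$ by the definition of $H$, and at $\lambda'$ by (a) or (b). Next, $\dot s(t)/t$ is positive and nonincreasing on $(0,h]$. For real $\phi$, this follows from (7). For imaginary $\phi$, we have $|\phi|\le p$ and

$$\frac{\dot s(t)}t=\frac1{2m}\int_{-1}^1e^{-(p+r|\phi|)t/h}\,dr .$$

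Therefore $s\ge hg/2>0$, which gives $\tau>0$ and $\psi\le1$.

For (ii), choose $h'<h$ and $m\ge\underline m$ with $\psi\le0$ at $h'$. By (a), $\phi$ is real and positive there. At $h$, either (b) or (c) applies.

The lower bound in (iii) follows from (a). For the upper bound, suppose $h^2\lambda>\phi_0^2(\underline m+hd/2)$. We show that $\psi<0$ for some $m\ge\underline m$. By (c), we may assume $\phi^2<\pi^2$ for all such $m$. Write $\phi^2\Psi=\Phi(\phi^2)+p+p^2/2$, where $\Phi(y)=\sqrt y\cot\sqrt y+y/2$. Then $\Phi(\phi_0^2)=0$, and the partial fraction expansion gives

$$\Phi'(y)\le\tfrac12-\frac{2\pi^2}{(\pi^2-6)^2}<-0.8\qquad\text{for }6\le y<\pi^2 .$$

If $p\le3$ at $m=\underline m$, then $\phi^2>\phi_0^2(1+p)-p^2\ge\phi_0^2+3p$. This forces $p<2$, so $\phi^2\Psi<-2.4p+2p<0$. Otherwise, increase $m$ until $p=3$. Then $\phi^2>3\phi_0^2-9>9$, so $\phi^2\Psi<\Phi(9)+7.5=3\cot3+12<0$. ∎

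### B. Simultaneous Stabilization of the Sampled Modes

Without switching, sampling imposes no limit. This follows from a standard low-gain argument.

**Proposition III.2** *(Individual modes can be stabilized at every period):* For every $h>0$ and every finite family, the gain $u=-\epsilon\theta$ makes each mode of (2) Schur stable when $\epsilon>0$ is small enough.

*Proof:* Since the network is connected and $D\succ0$, the matrix $A_M$ has a simple eigenvalue $1$, and its other eigenvalues lie in the open unit disk. The right and left eigenvectors are $(\mathbf 1;0)$ and $(D\mathbf 1;M\mathbf 1)$. By (1), the quantity $\mathbf 1^\top(D\theta+M\omega)$ changes by $h\mathbf 1^\top u$ in one period. The feedback therefore moves the simple eigenvalue to $1-\epsilon hn/\operatorname{tr}D+O(\epsilon^2)$. ∎

### C. Stabilization of the Sampled Switched System

We first show that a single sampling period serves every range of inertia.

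**Theorem III.3** *(Distributed stabilization for an arbitrary inertia range):* Suppose $\rho<1/2$, and let $\kappa\ge1$. Put $\sigma=1/2-\rho$, $\epsilon=\sigma/(5\kappa h)$ and $C=\underline M/h+D/2$. The distributed gain

$$u=(1-\epsilon h)L\theta+D\omega-C(\omega+\epsilon\theta) \tag{8}$$

stabilizes $\mathcal M_\kappa$. More precisely, the norm $V(x)=\max\{\|\epsilon\theta\|_\infty,\ \|\omega+\epsilon\theta\|_\infty/(1-\sigma)\}$ satisfies

$$V(x^+)\le\Big(1-\frac{\sigma^2}{5\kappa}\Big)V(x). \tag{9}$$

This holds even if the inertia varies measurably in $\mathcal M_\kappa$ between samples.

*Proof:* Let $w=-\epsilon\theta$, $e=\omega-w$, $r=1-\sigma$ and $\delta=\epsilon h$. Note that $r-2\rho=\sigma$. By homogeneity, assume $\|w\|_\infty\le1$ and $\|e\|_\infty\le r$. For $t\in[0,h]$, put $e(t)=\omega(t)-w$, with $w$ frozen at its sampled value. Writing $C=\operatorname{diag}(c_i)$, equations (1) and (8) give

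$$m_i(t)\dot e_i(t)+d_i\big(e_i(t)-e_i\big)=-c_ie_i+\zeta_i(t),\qquad 
\zeta(t)=L\Big((h-t)w-\int_0^te(t')\,dt'\Big).$$

By variation of constants,

$$e_i(t)=\big(1-\chi_i(t)\big)e_i+\chi_i(t)\frac{\bar\zeta_i(t)}{c_i},\qquad 
\chi_i(t)=\frac{c_i}{d_i}\Big(1-\exp\Big(-\int_0^t\frac{d_i}{m_i}\Big)\Big),$$

where $\bar\zeta_i(t)$ is a weighted mean of $\zeta_i$ over $[0,t]$.

For $y=hd_i/\underline m_i$, we have $c_i/d_i=1/y+1/2$. The inequalities $1-\exp(-y)\le y/(1+y/2)$ and $1-\exp(-y/\kappa)\ge y/(\kappa+y)$ then give

$$0\le\chi_i(t)\le1,\qquad \chi_i(h)\ge\frac1{2\kappa}.$$

Let $R=\max_t\|e(t)\|_\infty$. Row $i$ of $L$ has absolute sum $2\ell_i$, so $|\zeta_i(t)|/c_i\le2\rho\max\{1,R\}$. Thus $R\le\max\{r,\,2\rho\max\{1,R\}\}$, which forces $R\le r$. It follows that

$$\|e(h)\|_\infty\le r-\frac{r-2\rho}{2\kappa}=r-\tfrac52\delta .$$

Next, $w^+=(1-\delta)w-\epsilon\int_0^he(t)\,dt$. Hence $\|w^+\|_\infty\le1-\sigma\delta$ and $\|w^+-w\|_\infty\le2\delta$. Finally, $e^+=e(h)+w-w^+$ satisfies $\|e^+\|_\infty\le r-\delta/2\le r(1-\sigma\delta)$. This proves (9). ∎

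**Corollary III.4** *(A feasible convex learning problem):* Suppose $\rho<1/2$, and write $V(x)=\|Tx\|_\infty$ with $T$ invertible. For any finite family in $\mathcal M_\kappa$ and any finite data set $(x^j,u^j)$, the problem

$$\min_K\ \sum_j\|u^j-Kx^j\|_2^2\quad\text{s.t.}\quad\|T(A_M+B_MK)T^{-1}\|_\infty\le1-\frac{\sigma^2}{5\kappa}\ \text{ for all modes }M$$

has a minimizer, and every feasible gain stabilizes the family. The same holds if $K$ is required to be distributed.

*Proof:* The feasible set is a polyhedron containing (8), and a least-squares objective attains its minimum on it. The constraint is (9). ∎

For the converse, consider an oscillator moving toward the origin. If the controller pushes it forward, an intermediate inertia speeds it up. If it does not, a reversing inertia turns it around, and a large inertia then carries it away. The next lemma turns this dilemma into a function that the switching can always increase.

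**Lemma III.5** *(Obstruction for one oscillator):* Let $m_1$ be reversing in (6). There is $m_2>m_1$ such that, for every sufficiently large $\beta$, some $\alpha\ge\beta$ has the following property. Whenever $(\omega,f)\ne0$, one of the inertias $m_1,m_2,\infty$ strictly increases

$$W=\theta+\max\{\alpha\omega,-\beta\omega\}.$$

The property persists when $\infty$ is replaced by a sufficiently large finite inertia.

*Proof:* Expanding the step response as $m\to\infty$ gives

$$g=\frac hm+O(m^{-2}),\qquad s-\frac h2g=\frac{2dh^3+\lambda h^4}{24m^2}+O(m^{-3}). \tag{10}$$

Let subscripts indicate the inertia. Fix $f_0>0$ with $\psi_1+g_1f_0<0$. By (10), a large $m_2$ satisfies $g_2>0$ and $\psi_2+g_2f_0>1$. In each mode, $|\theta^+-\theta|$ is at most a constant times $|\omega|+|f|$. We divide the nonzero pairs $(\omega,f)$ into three cones.

1. On $\{\omega\le0,\ f\le f_0\omega\}$, inertia $m_2$ gives $\omega^+<\omega$. By compactness, $\omega-\omega^+\ge c(|\omega|+|f|)$ for some $c>0$. So $W$ increases once $\beta$ is large.
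2. On $\{\omega\le0,\ f\ge f_0\omega\}$, inertia $m_1$ gives $\omega^+>0$, and hence $\omega^+\ge c(|\omega|+|f|)$ for some $c>0$. So $W$ increases once $\alpha$ is large relative to $\beta$.
3. On $\{\omega>0\}$, infinite inertia gives $W^+-W=h\omega>0$.

The largest of the three increments is positively homogeneous in $(\omega,f)$. It is also jointly continuous in $(\omega,f)$ and the reciprocal inertias. Its minimum on the unit circle is positive, and stays positive when $1/m=0$ is perturbed. ∎

**Theorem III.6** *(One slowly sampled node defeats every causal controller):* Suppose $h>H(\underline m_i,d_i,\ell_i)$ for some node $i$. Then there is an unstabilizable family of at most $2n+1$ modes with finite inertias and $M\succeq\underline M$. The hypothesis holds whenever $\rho>\phi_0^2$.

*Proof:* The last claim follows from Lemma III.1(iii), because each ratio in (4) is increasing in $h$.

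Let $z=L\omega$. We first use modes in which at most one node has finite inertia. If this node is $j$, the only nonzero entry of $S(t)$ is $S_{jj}(t)$, which is the scalar step response with $d=d_j$ and $\lambda=\ell_j$. By (5), only the frequency $\omega_j$ changes, and it changes by

$$\nu=gf_j-(s-hg/2)z_j .$$

For $j=i$, the triple $((L\theta)_i,z_i,\ell_if_i)$ obeys (6). At node $i$ we therefore use the three inertias provided by Lemmas III.1(ii) and III.5.

For $j\ne i$, the ratio $(s-hg/2)/g$ is not constant for large $m$, by (10). We can thus choose two inertias above $\underline m_j$ whose linear forms $\nu$ are independent. There is then $c>0$ such that one of the two always gives

$$b_{lj}|\nu|\ge c(|z_j|+|f_j|)\qquad\text{for every neighbor }l\text{ of }j .$$

In both of these modes, $(L\theta)_i$ changes by $hz_i$ plus a remainder. The remainder vanishes unless $j$ is adjacent to $i$, and its magnitude is at most $c'(|z_j|+|f_j|)$ for a constant $c'$.

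Let $k_j$ be the graph distance from $j$ to $i$. Take $\beta\ge2c'/c$ and $\alpha$ as in Lemma III.5. For a small $\eta>0$, define

$$N(z)=\max\Big\{\alpha z_i,\ -\beta z_i,\ \max_{j\ne i}\beta\eta^{k_j}|z_j|\Big\},\qquad W(x)=(L\theta)_i+N(z).$$

We claim that some mode strictly increases $W$ whenever $(z,f)\ne0$.

If $N(z)=\max\{\alpha z_i,-\beta z_i\}$ and $(z_i,f_i)\ne0$, the claim follows from Lemma III.5. Otherwise, there is $j\ne i$ such that

$$Z:=\beta\eta^{k_j}(|z_j|+|f_j|)>0\qquad\text{and}\qquad Z\ge N(z).$$

Indeed, take an index attaining $N(z)$ if $z\neq0$, and an index with $f_j\ne0$ if $z=0$. Let $l$ be a neighbor of $j$ with $k_l=k_j-1$, and use the better of the two modes at $j$. Since $z_l^+=z_l-b_{lj}\nu$,

$$N(z^+)\ge\beta\eta^{k_l}|z_l^+|\ge(c/\eta-1)Z .$$

The change in $(L\theta)_i$ has magnitude at most $hZ/\beta+c'Z/(\beta\eta)$. Hence

$$W^+-W\ge\Big(\frac c{2\eta}-2-\frac h\beta\Big)Z>0$$

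for $\eta$ small, which proves the claim.

By (5), the increment $W^+-W$ depends only on $(z,f)$ and $M^{-1}$. It is continuous in these variables and positively homogeneous in $(z,f)$. As in Lemma III.5, the claim persists when every infinite inertia is replaced by a large finite one. If $(z,f)=0$, the increment is zero.

Start from a state with $W(x_0)>0$. Whatever input a causal controller selects, choose the mode that maximizes $W^+$. Then $W(x_k)\ge W(x_0)$ for all $k$, so the state stays away from the origin. ∎

*Remark 1 (Width of the gap):* Since $\rho/h$ is increasing in $h$, the periods at which $\rho=1/2$ and $\rho=\phi_0^2$ differ by a factor of at most $2\phi_0^2<12.1$. This bound is independent of the size, topology and parameters of the network. As $D\to0$, the factor tends to $\sqrt2\,\phi_0<3.5$. •

### D. Exact Threshold under Proportional Inertia

The gap closes when the modes have the form $M=\mu D$. This includes the equal-inertia modes simulated in [1], provided the damping coefficients are equal.

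**Theorem III.7** *(Critical sampling period):* Consider modes $M=\mu D$ with $\mu\ge\underline\mu>0$. Let $\lambda_{\max}$ be the largest eigenvalue of $D^{-1}L$, and let $h^*=H(\underline\mu,1,\lambda_{\max})$.

(i) If $h<h^*$, then for every $\bar\mu\ge\underline\mu$ there are $c,\epsilon>0$ such that the distributed gain

$$u=L\big(\theta+\tfrac h2\omega\big)+D\omega-cD(\omega+\epsilon\theta) \tag{11}$$

stabilizes $\{\mu D:\underline\mu\le\mu\le\bar\mu\}$.

(ii) If $h>h^*$, some three of these modes form an unstabilizable family.

*Proof:* If $Lv=\lambda Dv$, then $v^\top D\theta$ is a single oscillator with parameters $(\mu,1,\lambda)$ and input $v^\top u$. For (ii), apply Lemmas III.1(ii) and III.5 to the oscillator with $\lambda=\lambda_{\max}$. The switching can keep its function $W$ from ever decreasing.

For (i), it suffices to treat each oscillator separately. With $w=-\epsilon\theta$, the gain (11) gives $f=-c(\omega-w)$. By Lemma III.1(i) and compactness, there is $c>0$ such that $a=\psi-cg$ and $\tau'=\tau-cs$ are positive for all modes and all eigenvalues. Then

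$$\omega^+=a\omega+cgw,\qquad w^+=w-\epsilon(\tau'\omega+csw),\qquad a+cg\le1 .$$

Write $\omega=\gamma w+e$, with $\gamma\in[0,1]$ chosen to minimize $|e|$, and let $V=2|w|+|e|$. This function lies between $\max\{|w|,|\omega|\}$ and $2|w|+|\omega|$.

We have $\omega^+=\gamma'w+ae$ with $\gamma'=a\gamma+cg\in[0,1]$. Therefore $|e^+|\le a|e|+|w^+-w|$. Also, $w^+=(1-q)w-\epsilon\tau'e$, where $q=\epsilon(\tau'\gamma+cs)\le1$ for small $\epsilon$. Together these give

$$V^+\le(2-q)|w|+(a+3\epsilon\tau')|e| .$$

Here $q\ge\epsilon cs$ and $a\le1-cg$, and both $s$ and $g$ are bounded away from zero. So $V$ contracts uniformly when $\epsilon$ is small. ∎

Let $\Omega=(\lambda_{\max}/\underline\mu)^{1/2}$ be the fastest natural frequency. By Lemma III.1(iii), $h^*\Omega\to\phi_0$ as the damping ratio $1/(2\underline\mu\Omega)$ tends to zero. The limit corresponds to $2\pi/\phi_0\approx2.56$ samples per cycle, which is more than the Nyquist rate.

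*Remark 2 (What cannot be regulated):* The functions $W$ in both converse results depend only on $L\theta$ and $L\omega$. The obstruction therefore concerns line flows and frequency differences, and does not come from the angle reference. It does rely on asking, as in [1], that the angles be restored. For $M=\mu D$, the gain $u=L\theta$ decreases $\omega^\top D\omega$ at every period $h$, by energy dissipation, but it can leave a permanent flow deviation and a permanent input. •

### E. Quadratic Certificates and Local Controllers

The gains above use communication, and their Lyapunov functions are not quadratic. We now show that, for a linear gain and a wide enough inertia range, neither feature can be dropped.

Fix $L$, $D$ and $\underline M$. In this subsection, $O(\cdot)$ denotes a scalar, vector or matrix whose norm is at most a constant times the argument, with the constant depending only on these data. Rescaling $\theta$ by $\underline M^{1/2}$ and $u$ by $\underline M^{-1/2}$, we assume $\underline M=I$. This preserves sparsity patterns and keeps $L$ symmetric positive semidefinite.

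Uniformly in $M\succeq I$ and $t\le1$, we have $\dot S(t)=(tI+O(t^2))M^{-1}$ and $S(t)=O(t^2)M^{-1}$. Substituting into the equation for $\ddot S$ and integrating gives

$$\begin{aligned}
\dot S&=hM^{-1}-\tfrac{h^2}2M^{-1}(D+O(h))M^{-1},&\qquad E_1&=M^{-1}O(h^3),\\
S&=\tfrac{h^2}2M^{-1}-\tfrac{h^3}6M^{-1}(D+O(h))M^{-1},& E_2&=\tfrac{h^3}{12}M^{-1}(D+O(h))M^{-1}.
\end{aligned} \tag{12}$$

Both existence results rest on one estimate, in which $|\cdot|$ is the Euclidean norm.

**Lemma III.8** *(A quadratic estimate):* Let $e=\omega-w$ and $\delta,\gamma>0$. Suppose that, for all $M\in\mathcal M_\kappa$,

$$w^+=w-\delta\big(Gw+O(|e|+h|w|)\big),\qquad \omega^+=\omega-M^{-1}(e+v),$$

where $G\succeq I$ is fixed and symmetric, and $v=O(h|M^{-1}e|+\gamma|\omega|)$. There is $c>0$ such that $V=|w|^2+|e|^2$ satisfies $V^+\le(1-\delta/2)V$ whenever $h\le c$, $\kappa\delta\le c$ and $\gamma^2\le c\delta$.

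*Proof:* Let $\tilde e=(I-M^{-1})e-M^{-1}v$. Convexity in each coordinate and $|M^{-1}e|^2\le e^\top M^{-1}e$ give, for small $h$,

$$|\tilde e|^2\le|e|^2-e^\top M^{-1}e+|v|^2\le\Big(1-\frac1{2\kappa}\Big)|e|^2+O(\gamma^2)V .$$

Now $e^+=\tilde e+w-w^+$ and $w^+-w=O(\delta\sqrt V)$. Expanding the squares and applying Young's inequality to the term $O(\delta)|e||w|$ yields

$$V^+-V\le-\Big(\frac1{2\kappa}-O(\delta)\Big)|e|^2-\delta|w|^2+O\big(\gamma^2+\delta(h+\delta+\gamma)\big)V .$$

For $c$ small, the right side is at most $-\delta V/2$. ∎

**Theorem III.9** *(Sampling limit for a common quadratic Lyapunov function):* There are $h_0,c_1,c_2>0$, depending on $L,D,\underline M$, such that the following hold for $h\le h_0$.

(i) If $\kappa h^6\le c_1$, then (3) is feasible on $\mathcal M_\kappa$ with a distributed gain.

(ii) If $\kappa h^6\ge c_2$, then (3) is infeasible on some three modes of $\mathcal M_\kappa$.

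*Proof:* For (i), let $\delta=c/\kappa$ and $w=-\delta\theta/h$, and use the distributed gain $f=-e/h$. By (5) and (12), Lemma III.8 applies with $G=I$ and $\gamma=h^3$. Its last condition reads $\kappa h^6\le c^2$.

For (ii), take the modes $\mu D$ with

$$\mu_1=1/\min_id_i,\qquad\mu_2=2\mu_1,\qquad\mu_3=\kappa/\max_id_i .$$

They belong to $\mathcal M_\kappa$ when $\kappa$ is large. Suppose (3) holds for them. Then $F=A_M+B_MK$ satisfies $FP^{-1}F^\top\prec P^{-1}$. Thus, if $x$ is a random vector with second moment $P^{-1}$, the second moment decreases in each mode.

Project onto the oscillator with $\lambda=\lambda_{\max}$, as in Theorem III.7. We obtain scalar random variables $\theta,\omega,f$ that obey (6). Write $\|\cdot\|$ for the mean-square norm, and scale $P$ so that $\|\omega\|=1$. With $\xi=1-\psi$, the scalar case of (12) gives, uniformly in $\mu\ge\mu_1$,

$$g=\frac h\mu(1+O(h)),\quad \xi=\frac{\lambda h^3}{12\mu^2}(1+O(h)),\quad s=O\Big(\frac{h^2}\mu\Big),\quad \tau=h+O\Big(\frac{h^3}\mu\Big).$$

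In the first mode, $\|\omega^+\|\le1$ implies $\|f\|=O(1/h)$. In every mode, the increments $\Delta=\theta^+-\theta$ and $\nu=\omega^+-\omega$ therefore satisfy $\|\Delta\|=O(h)$ and $\|\nu\|=O(1/\mu)$.

Put $a=\mathbb E[\theta\omega]$, $r=\mathbb E[\theta f]$ and $Y=|a|+h|r|$. These numbers do not depend on the mode. Let $Q\succ0$ be the decrease of the second-moment matrix of $(\theta,\omega)$. Then

$$Q_{11}\le-2(\tau a+sr)=O(hY),\qquad Q_{22}\le2\|\nu\|=O(1/\mu),$$

and $-Q_{12}=gr-\xi a+\mathbb E[\Delta\,\omega^+]$. Since $Q_{12}^2\le Q_{11}Q_{22}$,

$$gr-\xi a+\mathbb E[\Delta\,\omega^+]=O\big(\sqrt{hY/\mu}\big). \tag{13}$$

In the first two modes, dividing by $g$ gives

$$r-\frac{\lambda h^2}{12\mu}(1+O(h))\,a=O\big(1+\sqrt{Y/h}\big).$$

Subtracting these two relations shows that $h^2|a|$, and then $|r|$, is $O(1+\sqrt{Y/h})$. Hence $h^2Y=O(1+\sqrt{Y/h})$. It follows that $Y=O(h^{-5})$ and $r=O(h^{-3})$.

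In the third mode, $\mathbb E[\Delta\,\omega^+]=h+O(h/\mu_3)$. Equation (13) now gives $h=O(h^{-2}\mu_3^{-1/2})$, that is, $\kappa h^6=O(1)$. ∎

**Theorem III.10** *(Sampling limit for local controllers):* There are $h_0,c_1,c_2>0$, depending on $L,D,\underline M$, such that the following hold for $h\le h_0$.

(i) If $\kappa h^2\le c_1$, then (3) is feasible on $\mathcal M_\kappa$ with a local gain.

(ii) If $\kappa h^2\ge c_2$, then no local gain stabilizes $\mathcal M_\kappa$, with or without a quadratic Lyapunov function.

*Proof:* For (i), use $u=-\theta+(D-I/h)\omega$. With $G=L+I$ and $w=-hG\theta$, we have $f=-e/h-\frac h2L\omega$. By (5) and (12), Lemma III.8 applies with $\delta=\gamma=h^2$.

For (ii), suppose that a local gain stabilizes $\mathcal M_\kappa$, where $\kappa\ge3$. Put

$$G=h^2(L-K_1),\qquad C=h(D-K_2),\qquad\Gamma=[\,G\ \ C\,].$$

The matrix $C$ is diagonal, and $G$ is symmetric with off-diagonal entries $h^2L_{ij}$. In the coordinates $(\theta;h\omega)$, the closed-loop matrix is

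$$F_M=J_M-U_M\Gamma,\qquad U_M=\begin{bmatrix}S/h^2\\ \dot S/h\end{bmatrix},\qquad 
J_M=\begin{bmatrix}I&I+O(h^2\|M^{-1}\|)\\0&I+O(h^2\|M^{-1}\|)\end{bmatrix}. \tag{14}$$

By stability, every product of such matrices has trace at most $2n$ in magnitude.

We first use the light modes to bound $R=\|\Gamma\|$. Let $a_i=1/m_i\in[1/3,1]$. By (12), the bound on $\operatorname{tr}F_M$ gives

$$\sum_i\Big[a_i\Big(\frac{G_{ii}}2+C_{ii}\Big)-hd_ia_i^2\Big(\frac{G_{ii}}6+\frac{C_{ii}}2\Big)\Big]=O(1+h^2R).$$

Varying one $a_i$ over three values shows that the coefficients of $a_i$ and $a_i^2$ are each $O(1+h^2R)$. The two combinations of $G_{ii}$ and $C_{ii}$ are independent, so $hR=O(1+h^2R)$. For small $h$, this gives $R=O(1/h)$ and $G/2+C=O(1)$. Consequently $\Gamma U_M=O(1)$. The identity

$$\operatorname{tr}F_M^2=\operatorname{tr}J_M^2-2\operatorname{tr}(\Gamma J_MU_M)+\operatorname{tr}\big((\Gamma U_M)^2\big)$$

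then yields $\sum_ia_i(\frac32G_{ii}+C_{ii})=O(1)$. Varying $a_i$ once more and comparing with $G/2+C=O(1)$, we obtain $R=O(1)$.

We now construct a destabilizing sequence. Let $\gamma=\|G\|$, so that $h^2\max_{i\ne j}|L_{ij}|\le\gamma=O(1)$. Fix a constant $T\ge1$ exceeding this upper bound, and let $N=\lceil T/\gamma\rceil$. Then $T\le N\gamma\le2T$. In the coordinates $(\theta;Nh\omega)$, equation (14) becomes

$$F_I=\begin{bmatrix}0&0\\-NG&0\end{bmatrix}+O(1+hT),\qquad 
F_{\kappa I}=\begin{bmatrix}I&I/N\\0&I\end{bmatrix}+O(T/\kappa),$$

with implied constants independent of $T$. We have $NT/\kappa=O(T^2/(\kappa h^2))$. When $NT/\kappa\le1$, telescoping gives

$$F_{\kappa I}^N=\begin{bmatrix}I&I\\0&I\end{bmatrix}+O(NT/\kappa).$$

One light period followed by $N$ heavy ones therefore satisfies

$$\frac{F_{\kappa I}^NF_I}{N\gamma}=-\frac1\gamma\begin{bmatrix}G&0\\G&0\end{bmatrix}+O\Big(\frac1T+h+\frac{T^2}{\kappa h^2}\Big).$$

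The square of the leading term has trace $\operatorname{tr}(G^2)/\gamma^2\ge1$. By stability, the square of the left side has trace at most $2n/T^2$. Choosing $T$ large, and then $h_0$ small and $c_2$ large, gives a contradiction. ∎

## IV. Example

We illustrate the thresholds in closed form. Consider two nodes joined by a line of susceptance $b$, with equal damping $d$ and equal minimum inertia $\underline m$. Let $t_0=\sqrt{\underline m/b}$. For sufficiently small $d$, our results give the following.

| Sampling period | Conclusion |
|---|---|
| $h\le0.70\,t_0$ | Gain (8) stabilizes any given bounded range of independently varying inertias. |
| $h\le1.73\,t_0$ | Gain (11) stabilizes any given bounded range of equal inertias. |
| $h\ge1.74\,t_0$ | Some three equal-inertia modes defeat every causal controller. |

The Nyquist period is $2.22\,t_0$. To see the obstruction below it, take $h=3t_0/\sqrt2\approx2.12\,t_0$ and neglect $d$. The angle difference is an oscillator with $\lambda=2b$. By (7), the inertias $\underline m$ and $9\underline m$ give, respectively,

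$$\omega^+\approx-0.78\,\omega+0.42\,\frac f{\lambda h},\qquad \omega^+\approx0.96\,\omega+0.84\,\frac f{\lambda h}.$$

Suppose the angle difference is positive and shrinking, with $\omega=-1$. If $f\ge-\lambda h$, the first mode reverses the motion, with $\omega^+\ge0.35$. If $f\le-\lambda h$, the second mode multiplies the speed by at least $1.8$. These are the first two cases of Lemma III.5, with $f_0=\lambda h$.

## V. Conclusions and Future Work

In the sampled swing model, an invariant controller tolerates an arbitrarily wide range of inertia if neighboring nodes communicate and the sampling period is below a limit independent of the largest inertia. We located this limit up to an absolute factor for every connected network, and exactly when inertia is proportional to damping. Common quadratic Lyapunov functions and local gains instead need the period to shrink like $\kappa^{-1/6}$ and $\kappa^{-1/2}$.

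We did not quantify the largest inertia in the unstabilizable families or optimize the constants in the two scaling laws. In particular, our results do not contradict the 10 ms experiments of [1]. Open problems include the exact threshold for independently varying inertias, its dependence on a finite $\kappa$, and the limits of local controllers with memory.
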